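# STOCHASTIC NEWTON-RAPHSON OPTIMIZATION OF NONSMOOTH QUASAR-CONVEX LOSSES USING TWO FUNCTION MEASUREMENTS PER ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a loss must be minimized from noisy measurements of its values. Spall (1995) proved almost sure convergence of a three-measurement algorithm that estimates both the minimizer and the triangular square root of the Hessian. His theorem assumes a Lipschitz third derivative, and it assumes that the iterates are stable. This paper gives a modified algorithm, using two measurements per iteration, that needs neither assumption. The loss may be any locally Lipschitz function that has bounded level sets and is quasar-convex on bounded sets, so it can be nonsmooth and nonconvex. The noise is a martingale difference with locally bounded conditional variance. With suitable gains, and after finitely many resets, the iterates converge almost surely to the minimizer if it is unique. The square-root estimate also converges if the loss has a positive definite second-order expansion at that one point. Under global quasar-convexity, polynomial growth and a uniform variance bound $\sigma^2$, a second choice of gains reaches accuracy $\varepsilon$ with high probability in $b^{O(1)}(1+\sigma^2/\varepsilon^2)$ iterations. Here $b$ bounds the dimension, the growth exponent, the reciprocal of the quasar-convexity constant, and the *logarithms* of $1/\varepsilon$ and of the scale and conditioning of the problem.

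## 1 INTRODUCTION

Second-order stochastic approximation (SA) algorithms try to learn the scaling of a loss while minimizing it. They are most needed when that scaling is poor or unknown, which is also when their stability is hardest to guarantee.

Let $L(\theta)$, $\theta\in\mathbb R^p$, be a loss with minimizer $\theta^*$, and suppose that only noisy values of $L$ can be observed. Spall (1995) runs two recursions, one for an estimate $\hat\theta_k$ of $\theta^*$ and one for an estimate $\hat S_k$ of the upper triangular square root $S^*$ of the Hessian. His Proposition states that $\hat\theta_k\to\theta^*$ and $\hat S_k\to S^*$ almost surely (a.s.). Besides conditions on the gains and noise, it assumes that:

- the third derivative of $L$ is Lipschitz near the iterates (his C.0);
- $\hat\theta_k$, $\hat S_k$ and $\hat S_k^{-1}$ are a.s. bounded (C.3);
- $(\theta^*,S^*)$ is asymptotically stable for an associated differential equation, and the iterates return infinitely often to a compact part of its domain of attraction (C.4, C.5).

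Condition C.3 can fail even for a scalar quadratic with Gaussian noise (Remark 1), so the recursion has to be changed if this condition is to be removed.

We change the recursion and replace these assumptions by conditions on the loss alone. The main one is quasar-convexity (see Hinder, Sidford, and Sohoni 2020):

$$(\theta-\theta^*)^T\nabla L(\theta)\ \ge\ \beta\,[L(\theta)-L(\theta^*)]\quad\text{for almost every }\theta. \tag{1}$$

Proposition 1 recovers both of Spall's conclusions when $L$ is locally Lipschitz, has bounded level sets, satisfies (1) on each bounded set with some $\beta>0$, and has a positive definite second-order expansion at its unique minimizer. The eigenvalues of the Hessian estimate are never clipped. Proposition 2 is a finite-sample version under global bounds on the loss and noise. Its cost is polylogarithmic in the condition number.

Let us place these results among earlier ones. Later second-order SA algorithms include those of Spall (2000), Bhatnagar (2007), Prashanth et al. (2017), and Pachal et al. (2026). To our knowledge, their convergence theorems all require smoothness beyond second order along the trajectory, map the Hessian estimate into the positive definite matrices, and assume or enforce bounds on the iterates.

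For smooth strongly convex losses, optimal rates are known and are faster than ours (Yu et al. 2024; Loginov et al. 2026). For convex losses, bounds of order $\mathrm{poly}(p)/\varepsilon^2$ up to logarithms are due to Agarwal et al. (2013), Belloni et al. (2015), Lattimore and György (2023), and Fokkema et al. (2024). The last two methods are of Newton type and have a much smaller power of $p$ than ours. Beyond convexity, the closest result is the cutting-plane method of Lee and Valiant (2016). It minimizes star-convex functions ($\beta=1$), even discontinuous ones, from accurate values in time polynomial in $p$ and $\log(1/\varepsilon)$. Proposition 2 allows both $\beta<1$ and noise. We know of no earlier bound of its form for this class, and of no second-order SA convergence theorem that covers the class.

The ingredients of the algorithm are borrowed. The exponential matrix update comes from natural evolution strategies (Glasmachers et al. 2010); with an entropy term it is an instance of the Lie-group learning rule of Kıral, Möllenhoff, and Khan (2023). The derivative estimates are of smoothed-functional type (Bhatnagar 2007), and Zhu (2020) also shapes the perturbations by the Hessian estimate. Logarithmic damping of observations follows Catoni (2012), and the resets are the expanding truncations used by Chen, Duncan, and Pasik-Duncan (1999). Lee and Valiant (2016) had the idea of combining the location and scale derivatives of a smoothed logarithm of the loss. Our contribution is the analysis, chiefly Lemmas 2 and 3.

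## 2 THE APPROACH

For $\|z\|<1$ put

$$V(z)=\frac1{1-\|z\|^2},\qquad s(z)=\nabla V(z)=2V(z)^2z .$$

Let $\rho$ be the density proportional to $e^{-V}$ on the unit ball and zero elsewhere. It is smooth and rotation invariant. Throughout, $Z$ is a fresh draw from $\rho$, the symbols $E_Z$ and $P_Z$ refer to $Z$ alone, and $\kappa=EZ_1^2\le1$.

The algorithm uses positive deterministic sequences $a_k$, $c_k$, $M_k$, with $c_k$ nonincreasing. Its state consists of $\hat\theta_k$ and an upper triangular $\hat S_k$ with positive diagonal. Write

$$A_k=c_k\hat S_k^{-1},\qquad \tau_k=\kappa c_k^2,\qquad \psi_k(x)=M_k\,\mathrm{sgn}(x)\log(1+|x|/M_k).$$

At iteration $k$, draw $\Delta_k,\Delta_k'$ from $\rho$, independently of each other and of the past $\mathcal F_k$. Take measurements $y_k,y_k'$ at $\hat\theta_k+A_k\Delta_k$ and $\hat\theta_k+A_k\Delta_k'$, and form

$$d_k=\psi_k(y_k-y_k')/\tau_k,\qquad \hat g_k=d_k\,s(\Delta_k),\qquad \hat G_k=d_k\,[s(\Delta_k)\Delta_k^T-I].$$

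The two recursions are

$$\hat\theta_{k+1}=\hat\theta_k-a_kA_k\hat g_k, \tag{2a}$$

$$\hat S_{k+1}^T\hat S_{k+1}=(c_{k+1}/c_k)^2\,\hat S_k^T\exp\{2a_k(\hat G_k-I)\}\,\hat S_k. \tag{2b}$$

The right side of (2b) is positive definite, and $\hat S_{k+1}$ is its Cholesky factor.

For motivation, take a quadratic loss with Hessian $H$ and ignore $\psi_k$. The mean step in (2a) is then $-(a_k/\kappa)(\hat S_k^T\hat S_k)^{-1}\nabla L(\hat\theta_k)$, a Newton-Raphson step. The mean of $\hat G_k$ is $\hat S_k^{-T}H\hat S_k^{-1}$, which equals $I$ exactly when $\hat S_k=S^*$.

In this section we also use a reset rule. Fix thresholds $r_j\uparrow\infty$. If $j$ resets have occurred and the proposed state has $\|\hat\theta_{k+1}-\hat\theta_0\|+\|A_{k+1}\|>r_j$, replace $(\hat\theta_{k+1},\hat S_{k+1})$ by $(\hat\theta_0,\hat S_0)$. The index $k$ keeps running.

Let $\ell=L-L(\theta^*)$. Let $B_R$ be the closed ball of radius $R$ about $\theta^*$, and let $\mathcal E_k=\{\hat\theta_k+A_kz:\|z\|\le1\}$ be the design ellipsoid. Let $\eta_k$ be the noise in $y_k$ minus the noise in $y'_k$. Our conditions are the following.

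**D.0** $L$ is locally Lipschitz and has bounded sublevel sets, and $\theta^*$ is a global minimizer.

**D.1** For every $R$, inequality (1) holds on $B_R$ with some $\beta=\beta_R>0$.

**D.2** $E(\eta_k\mid\mathcal F_k,\Delta_k,\Delta_k')=0$. For every $R$ there is a constant $\sigma_R$ such that $E(\eta_k^2\mid\mathcal F_k,\Delta_k,\Delta_k')\le\sigma_R^2$ whenever $\mathcal E_k\subset B_R$.

**D.3** $a_k=a_0(k+1)^{-\alpha}$, $c_k=c_0(k+1)^{-\gamma}$ and $M_k=M_0(k+1)^{\alpha/2-\gamma}$, where $0<6\gamma<\alpha<1-2\gamma$.

For example, $\alpha=0.7$ and $\gamma=0.1$ are allowed. The positive constants $a_0,c_0,M_0$ and the initial state are arbitrary.

***Proposition 1.*** *Under D.0–D.3, the following hold a.s.*

*(a) There are finitely many resets, and $E_Z\,\ell(\hat\theta_k+A_kZ)=O(c_k^2\log k)$. If $L$ is convex, then also $\ell(\hat\theta_k)=O(c_k^2\log k)$.*

*(b) If $\theta^*$ is the only minimizer, then $\hat\theta_k\to\theta^*$.*

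*(c) Suppose in addition that, for some positive definite $H$,*

$$\ell(\theta)=\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*)+o(\|\theta-\theta^*\|^2)\quad\text{as }\theta\to\theta^*.$$

*Then $\hat\theta_k-\theta^*=o(c_k)$ and $\hat S_k\to S^*$, the Cholesky factor of $H$.*

The proof rests on a Lyapunov function. For a pair consisting of a vector and a symmetric matrix, write $|(v,\Xi)|^2=\|v\|^2+\|\Xi\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Put $w(z)=(s(z),\,s(z)z^T-I)$, so that $Ew(Z)=0$ and $|w|\le4V^2+\sqrt p$. Define

$$f_k=\psi_k(\ell)/\tau_k,\qquad U_k=E_Zf_k(\hat\theta_k+A_kZ),\qquad Y_k=U_k-\log\det(A_k/\sqrt{\tau_k}),$$

$$\Gamma_k=E_Z[f_k(\hat\theta_k+A_kZ)\,w(Z)]-(0,I).$$

The pair $\Gamma_k$ is the gradient of $Y_k$ in the coordinates of the current ellipsoid. Lemma 2 shows that $Y_k$ is already small when $\Gamma_k$ is small. Lemma 3 shows that $Y_k$ drifts downward otherwise.

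We record two properties of $\psi_k$. First, $u/(1+u)\ge\log(1+u)/[1+\log(1+u)]$ for $u\ge0$. Hence D.1 gives, almost everywhere on $B_R$,

$$(\theta-\theta^*)^T\nabla f_k\ge\beta'f_k,\qquad \beta'=\frac{\beta_R}{1+\log(1+\sup_{B_R}\ell/M_k)}. \tag{3}$$

Second, $\psi_k(x)\ge x/2$ on $[0,M_k]$. So for $t>0$, Markov's inequality gives

$$\tau_kU_k\le t\le M_k/8\quad\Longrightarrow\quad P_Z\{\ell(\hat\theta_k+A_kZ)\le8t\}\ge3/4. \tag{4}$$

Below, $C$ is an absolute constant whose value may change from line to line.

***Lemma 1.*** *(a) Let $K\ge10p$. Then $P\{V(Z)>K\}\le e^{-K/4}$. If $0\le\varphi\le e^{K/4}$ and $j\in\{1,2,3,4\}$, then $E[\varphi(Z)V(Z)^j]\le K^j(E\varphi(Z)+1)$.*

*(b) If $P\{\|x+AZ\|\le r\}\ge3/4$, then $\|x\|+\|A\|\le801p^2r$.*

*Proof.* Since $V\le2$ on the ball of radius $2^{-1/2}$, we have $Ee^{V/2}\le e^22^{p/2}\le e^{K/4}$. For $0\le j\le4$ the function $t^je^{-t/2}$ decreases on $t\ge K$. Thus $E[V^j;V>K]\le K^je^{-K/4}$, and (a) follows by splitting at $V=K$.

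In (b), symmetry shows that both points $x\pm AZ$ have norm at most $r$ with probability at least $1/2$. Hence $\|x\|\le r$ and $P\{\|AZ\|\le r\}\ge1/2$. The density of $Z_1$ is at most $\frac12\int|\partial_1\rho|\le EV^2\le200p^2$, by (a) with $K=10p$. By rotation invariance,

$$1/2\le P\{\|A\|\,|Z_1|\le r\}\le400p^2r/\|A\|.\qquad\text{Q.E.D.}$$

***Lemma 2.*** *Let $K\ge10p$ and $\delta=1/(16K^3)$. Suppose that, almost everywhere on $\mathcal E_k$, we have $f_k\le e^{K/4}$, $\|\nabla L\|\le L_1$, and $(\theta-\theta^*)^T\nabla f_k\ge\beta'f_k$ with $\beta'\ge1/K$. If $|\Gamma_k|<\delta$, then*

$$U_k\le5p/\beta',\qquad Y_k\le5p/\beta'+p\log(2L_1/\sqrt{\tau_k}).$$

*Proof.* Put $\varphi(z)=f_k(\hat\theta_k+A_kz)$ and $m=A_k^{-1}(\hat\theta_k-\theta^*)$. Since $\varphi$ is Lipschitz, integration by parts gives $\Gamma_k=(g,G-I)$, where $g=E\nabla\varphi(Z)$ and $G=E[\nabla\varphi(Z)Z^T]$.

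The function $h(z)=(m+z)^T\nabla\varphi(z)$ satisfies $h\ge\beta'\varphi\ge0$. Therefore

$$\beta'U_k\le Eh=m^Tg+\operatorname{tr}G\le\delta\|m\|+2p. \tag{5}$$

It remains to bound $\|m\|$. Let $u$ be a unit vector with $m=\|m\|u$. Since $h\ge0$ and $u^TZ\le1$,

$$Eh\ge E[h\,u^TZ]=m^TGu+E[(u^TZ)\,Z^T\nabla\varphi].$$

The first term on the right is at least $\|m\|/2$. By integration by parts, the second equals $E[\varphi\,(u^TZ)(s^TZ-p-1)]$. By Lemma 1(a), its absolute value is at most $3K^2(U_k+1)$. Since $U_k\le K\,Eh$, we obtain

$$\|m\|\le8K^3Eh+6K^2.$$

Substitution in (5) gives $Eh\le\frac12Eh+6K^2\delta+2p$. Hence $Eh\le5p$, which proves the first bound.

For any unit vector $v$, we have $1/2\le v^TGv\le\|A_kv\|L_1/\tau_k$. So every singular value of $A_k$ is at least $\tau_k/(2L_1)$, which proves the second bound. Q.E.D.

For the next lemma, put

$$\chi_k=\frac{\tau_k}{\tau_{k+1}}\max\Big\{1,\frac{M_{k+1}}{M_k}\Big\}-1\ \ge0 .$$

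For $x\ge0$, the quantity $M\log(1+x/M)$ increases with $M$ while $\log(1+x/M)$ decreases. Hence $f_{k+1}\le(1+\chi_k)f_k$.

***Lemma 3.*** *There is an absolute constant $K_0\ge10$ with the following property. Assume D.0 and D.2. Fix $R>0$, $\Lambda\ge1$, $K\ge K_0p$, and a block of $n$ consecutive iterations. Put $\sigma=\sigma_R$ and $\delta=1/(16K^3)$. Suppose that for every $k$ in the block,*

- *$f_k\le\min\{F_k,e^{K/4}\}$ on $B_{5R}$, for some $F_k\ge1$;*
- *$\sigma\le M_k$ and $a_k\ge e^{-K/4}$;*
- *the following quantity is at most $K^{-16}$:*

$$\nu_k=\frac{\sigma^2}{M_k\tau_k}+\frac{\Lambda^2\tau_k}{M_k}+a_k\Lambda\Big(F_k\Lambda+\frac{\sigma^2}{\tau_k^2}+\frac{M_k}{\tau_k}\Big)+\frac{\Lambda\chi_k}{a_k}. \tag{6}$$

*Call iteration $k$ admissible if $\mathcal E_k\subset B_R$ and $U_k+1\le\Lambda$. Then, with probability at least $1-3n^2e^{-K/4}$, both of the following hold in the block.*

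*(i) The ellipsoid proposed by each admissible iteration lies in $B_{5R}$.*

*(ii) Whenever iterations $j,\dots,k-1$ are admissible and cause no reset, either*

$$Y_k\le Y_j-\frac{\delta^2}2\sum_{i=j}^{k-1}a_i+\frac1K, \tag{7a}$$

*or*

$$Y_k\le Y_i+\frac2K\quad\text{for some }i\in[j,k)\text{ with }|\Gamma_i|<\delta. \tag{7b}$$

*Proof.* Consider one admissible iteration. We drop the index $k$ and condition on $\mathcal F_k$. Let $f,f'$ be the values of $f_k$ at the two design points, and put

$$\xi=(v,\Xi)=-a\,[d\,w(\Delta)-(0,I)].$$

By (2a) and (2b), the proposed center is $\hat\theta+Av$. The proposed matrix is $Ae^{\Xi}$ times an orthogonal matrix on the right, and this last factor changes neither the ellipsoid nor $Y$.

*Mean of the step.* For $x,x'\ge0$ we have

$$|\psi(x-x')-\psi(x)+\psi(x')|\le3\psi(x)\psi(x')/M. \tag{8}$$

To see this, we may take $M=1$ and $x\ge x'$. The left side is then $\log[1+x'(x-x')/(1+x)]$, which is at most $\min\{xx',\psi(x')\}$. If $x\le1$, use the first bound and $\psi(t)\ge t\log2$ on $[0,1]$. If $x>1$, use the second bound and $\psi(x)\ge\log2$.

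The derivative $\psi'$ is Lipschitz with constant $1/M$. So D.2 and (8) give

$$|E(d\mid\Delta,\Delta')-f+f'|\le\frac{\sigma^2}{2M\tau}+\frac{3\tau ff'}{M}.$$

By independence, $E[f'w(\Delta)]=0$. Lemma 1(a) now yields

$$|E\xi+a\Gamma|\le CK^2a\nu,\qquad|\Gamma|\le CK^2\Lambda. \tag{9}$$

*Size of the step.* Subadditivity of $|\psi|$ gives $|d|\le f+f'+|\psi(\eta)|/\tau$. Using $f^2\le Ff$, $|\psi(\eta)|\le|\eta|$ and Lemma 1(a), we get

$$E|\xi|^2\le CK^4a^2(F\Lambda+\sigma^2/\tau^2)\le CK^4a\nu/\Lambda. \tag{10}$$

Call the iteration *regular* if $V(\Delta)\le K$ and $|\eta|\le Me^K$. It is irregular with probability at most $2e^{-K/4}\le2a$. On a regular iteration,

$$|\xi|\le CK^3a(F+M/\tau)\le CK^3\nu/\Lambda\le1. \tag{11}$$

The ellipsoids with center $\hat\theta+tAv$ and matrix $Ae^{t\Xi}$, $0\le t\le1$, then lie in $B_{5R}$. Also, (9), (10) and the Cauchy-Schwarz inequality give

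$$|E(\xi\,1_{\rm reg})+a\Gamma|\le CK^2a\sqrt\nu. \tag{12}$$

*Change in $Y$.* On a regular iteration, define

$$u(t)=E_Zf_k(\hat\theta+tAv+Ae^{t\Xi}Z)=\int f_k(\hat\theta+Ax)\,\rho_t(x)\,dx,$$

where $\rho_t(x)=\rho(z_t)e^{-t\operatorname{tr}\Xi}$ and $z_t=e^{-t\Xi}(x-tv)$. On the support of $\rho_t$ we have $\|\dot z_t\|\le C|\xi|$ and $\|\ddot z_t\|\le C|\xi|^2$. Moreover $\|\nabla V\|\le2V^2$ and $\|\nabla^2V\|\le10V^3$. It follows that

$$|\partial_t^j\rho_t|\le C\,(V(z_t)^2+\sqrt p)^j\,|\xi|^j\rho_t,\qquad j=1,2 .$$

By Lemma 1(a), $|u^{(j)}(t)|\le CK^{2j}|\xi|^j(u(t)+1)$. The case $j=1$, with (11) and Gronwall's inequality, gives $u+1\le2\Lambda$ on $[0,1]$.

Direct differentiation gives $u'(0)-\operatorname{tr}\Xi=\langle\Gamma,\xi\rangle$. Recall that $f_{k+1}\le(1+\chi)f_k$ and $\tau_{k+1}\le\tau_k$. In the absence of a reset, Taylor's theorem therefore gives

$$Y_{k+1}-Y_k\le\langle\Gamma,\xi\rangle+Q,\qquad Q=2\Lambda\chi+CK^4\Lambda|\xi|^2. \tag{13}$$

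*Concentration.* Put $W=(\langle\Gamma,\xi\rangle+Q)1_{\rm reg}$. By (6) and (9)–(11), $EQ\le CK^8a\nu$, and both $|\langle\Gamma,\xi\rangle|$ and $Q$ are at most $K^{-3}$ on a regular iteration. In particular $|W|\le K^{-2}$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with (10) and (12), we find

$$Ee^{K^2W}\le1+K^2a\big[-|\Gamma|^2+CK^2\sqrt\nu\,|\Gamma|+CK^6\nu|\Gamma|^2+CK^8\nu\big].$$

Suppose that $|\Gamma|\ge\delta$. Since $\nu\le K^{-16}$, the bracket is at most $-\delta^2/2$ when $K_0$ is large enough.

Now restore the indices. Let $J_i$ be the $\mathcal F_i$-measurable indicator that iteration $i$ is admissible and $|\Gamma_i|\ge\delta$. Successive conditioning gives

$$E\exp\Big\{K^2\sum_{i=j}^{k-1}J_i(W_i+a_i\delta^2/2)\Big\}\le1 .$$

Thus each such sum exceeds $1/K$ with probability at most $e^{-K}$. Outside an event of probability $3n^2e^{-K/4}$, all these sums are at most $1/K$ and all admissible iterations are regular. In particular, (i) holds.

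If $|\Gamma_i|\ge\delta$ throughout $[j,k)$, summing (13) gives (7a). Otherwise let $i$ be the last index in $[j,k)$ with $|\Gamma_i|<\delta$. Step $i$ raises $Y$ by at most $K^{-2}$, and the later steps together raise it by at most $1/K$. This gives (7b). Q.E.D.

The last lemma connects $Y_k$ with the Hessian. For a positive definite $H$, put $q(\theta)=\frac12(\theta-\theta^*)^TH(\theta-\theta^*)$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $T_k=\hat S_k^{-T}H\hat S_k^{-1}$, and define

$$\Phi_k=\frac{q(\hat\theta_k)}{\tau_k}+\frac12\sum_{j=1}^p(\lambda_j-1-\log\lambda_j).$$

Every term of $\Phi_k$ is nonnegative.

***Lemma 4.*** *Let $\zeta_k=\sup_{\mathcal E_k}|f_k-q/\tau_k|$. There is a constant $Y^*$, depending only on $H$ and $p$, such that $|Y_k-Y^*-\Phi_k|\le\zeta_k$. If $t=|\Gamma_k|+801p^2\zeta_k\le1/2$, then $\Phi_k\le t^2$.*

*Proof.* We have $E_Zq(\hat\theta_k+A_kZ)/\tau_k=q(\hat\theta_k)/\tau_k+\frac12\operatorname{tr}T_k$. Also, $\log\det(A_k/\sqrt{\tau_k})$ differs from $\frac12\log\det T_k$ by a constant. This proves the first claim.

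Replacing $f_k$ by $q/\tau_k$ changes $\Gamma_k$ by at most $\zeta_kE|w|\le801p^2\zeta_k$. The result is the pair $(g,T_k-I)$ with $g=A_k^TH(\hat\theta_k-\theta^*)/\tau_k$, so this pair has norm at most $t$. Hence every $\lambda_j\ge1/2$. It follows that $\lambda_j-1-\log\lambda_j\le(\lambda_j-1)^2$ and $\|g\|^2\ge q(\hat\theta_k)/(\kappa\tau_k)$. Since $\kappa\le1$, we get $\Phi_k\le t^2$. Q.E.D.

*Proof of Proposition 1.* Fix an integer $R$. Apply Lemma 3 to the block $[n,2n)$, with

$$K=20\log n,\qquad\Lambda=F_k=1+\sup_{B_{5R}}\ell/\tau_{2n}.$$

Admissibility then means simply that $\mathcal E_k\subset B_R$. By D.3,

$$\nu_k=O(n^{3\gamma-\alpha/2}+n^{\alpha+2\gamma-1}),$$

and both exponents are negative. So the hypotheses hold for large $n$, and the failure probabilities $3n^{-3}$ are summable. By the Borel-Cantelli lemma, a.s., for every $R$ the conclusions hold for all large $n$. Fix such a sample point.

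Since $M_k\to\infty$, inequality (3) eventually holds with $\beta'=\beta_R/2$. By Lemma 2, any index $i$ in (7b) has $U_i\le10p/\beta_R$ and $Y_i\le O(\log n)$. Thus, if $k\le2n$ and iterations $n,\dots,k-1$ are admissible and cause no reset,

$$Y_k\le\max\{Y_n-\mu_{n,k}+1,\ C_R\log n\},\qquad\mu_{n,k}=\frac{\delta^2}2\sum_{i=n}^{k-1}a_i. \tag{14}$$

Here $\mu_{n,2n}$ is of order $n^{1-\alpha}/\log^6n$, so $\tau_n\mu_{n,2n}\to\infty$.

*The resets stop.* Put $\ell_0=\ell(\hat\theta_0)+1$. Choose $r$ with $\{\ell\le16\ell_0\}\subset B_r$, and an integer $R\ge801p^2r$. Suppose that there are infinitely many resets. Then there are arbitrarily large $n$ at which the state has just been reset and the threshold exceeds $\|\hat\theta_0-\theta^*\|+10R$. For such $n$,

$$\mathcal E_n\subset B_R,\qquad Y_n\le\ell_0/\tau_n. \tag{15}$$

Let $n<k\le2n$, and assume inductively that $\mathcal E_n,\dots,\mathcal E_{k-1}\subset B_R$. By Lemma 3(i), none of these iterations causes a reset, and $\mathcal E_k\subset B_{5R}$. By (14), $Y_k\le\ell_0/\tau_n+1$. Hence

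$$\tau_kU_k\le\tau_k\big[Y_k+p\log(5R/\sqrt{\tau_k})\big]\le2\ell_0 .$$

Now (4) and Lemma 1(b) give $\mathcal E_k\subset B_R$, which completes the induction. By (14), statement (15) holds again at $2n$. Repeating the argument shows that no further reset occurs, a contradiction.

*Parts (a) and (b).* After the last reset, all the ellipsoids lie in some ball $B_R$. So $Y_k\ge-p\log(R/\sqrt{\tau_k})$, a lower bound of order $-\log k$.

Apply (14) along the powers of two. Since $\mu_{n,2n}$ grows like a power of $n$, the lower bound forces $Y_n\le C_R\log n$ for some large $n$ in this sequence. By (14) this inequality persists at all later powers of two, and $Y_k\le C_R\log k+1$ in between. Hence $U_k=O(\log k)$.

For large $k$ we have $\psi_k(\ell)\ge\ell/2$ on $B_R$. This proves (a), using Jensen's inequality in the convex case. If the minimizer is unique, (a) implies $P_Z\{\hat\theta_k+A_kZ\in B_r\}\to1$ for every $r>0$. Lemma 1(b) then proves (b).

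*Part (c).* Uniqueness and the expansion give $\ell(\theta)\ge\omega\|\theta-\theta^*\|^2$ on $B_R$ for some $\omega>0$. So for large $k$,

$$U_k\ge\frac{\omega}{2\tau_k}\big(\|\hat\theta_k-\theta^*\|^2+\kappa\|A_k\|_F^2\big). \tag{16}$$

Along any sequence of indices on which $U_k$ is bounded, $\mathcal E_k$ therefore lies within $O(\sqrt{\tau_k})$ of $\theta^*$. The expansion, together with $|\psi_k(x)-x|\le x^2/(2M_k)$, gives $\zeta_k\to0$ along that sequence.

Apply Lemma 3(ii) with $j=n=\lceil k/2\rceil$. For large $k$, alternative (7a) is impossible, because $|Y_j|$ and $|Y_k|$ are $O(\log k)$. So (7b) holds at an index $i=i(k)\to\infty$ with $\Gamma_i\to0$ and $U_i$ bounded. Lemma 4 gives $Y_i\to Y^*$, and hence $\limsup Y_k\le Y^*$.

By (16), $Y_k\ge U_k-\frac p2\log U_k-\text{const}$. So $U_k$ is bounded and $\zeta_k\to0$. Lemma 4 now gives $\Phi_k\to0$. This means that $\hat\theta_k-\theta^*=o(c_k)$ and $T_k\to I$. Thus $\hat S_k^T\hat S_k\to H$, and continuity of the Cholesky factor gives $\hat S_k\to S^*$. Q.E.D.

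*Remark 1.* Spall's own recursion cannot satisfy Proposition 1. Take $p=1$, $L=\theta^2/2$, perturbations $\pm1$, independent Gaussian noise, and gains that decay as powers of $k$. With either sign in his Equation (5), his update is

$$\hat S_{k+1}=\hat S_k\{1-2\bar a_k[\hat S_k^2\pm(1+e_k)]\},$$

where the $e_k$ are independent Gaussian variables with polynomially growing variances. With positive probability, $|\hat S_1|$ exceeds any prescribed constant and $|e_k|\le2^k$ for all $k\ge1$. If the constant is large enough, induction gives $|\hat S_{k+1}|\ge2|\hat S_k|$ for all $k\ge1$.

*Remark 2.* Condition D.1 holds for convex losses and for locally Lipschitz star-convex losses. It also holds for every $C^2$ loss with a positive definite Hessian at $\theta^*$ and $(\theta-\theta^*)^T\nabla L(\theta)>0$ elsewhere. Indeed, $(\theta-\theta^*)^T\nabla L/\ell$ is then positive and continuous away from $\theta^*$, and it tends to 2 at $\theta^*$. Our conditions are not a formal consequence of Spall's. In particular, D.1 is a global condition, D.2 bounds a conditional variance, and D.3 excludes $a_k=1/k$.

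*Remark 3.* The exponential in (2b) is a multiple of the identity plus a rank-one matrix. So $\hat S_{k+1}$ can be computed in $O(p^2)$ operations by a rank-one Cholesky modification (Gill et al. 1974).

## 3 FINITE-SAMPLE STUDY

This section bounds the number of iterations that (2a) and (2b) need, including the time spent learning the scaling of the loss. We describe the size of the problem by one number $b\ge\max\{p,2\}$.

**D.4** Inequality (1) holds on $\mathbb R^p$ with $\beta=1/b$, and D.2 holds with $\sigma_R=\sigma\le2^b$ for all $R$. Moreover, $\|\hat\theta_0-\theta^*\|\le2^b$,

$$\|\nabla L(\theta)\|\le(2+\|\theta-\theta^*\|)^b\ \text{ almost everywhere},\qquad \ell(\theta)\ge2^{-b}\ \text{ when }\|\theta-\theta^*\|=2^b.$$

Given $\varepsilon\in[2^{-b},1]$ and a number $N$, we start from $A_0=I$ and use the gains

$$\tau_0=2^{3b^2},\quad M_k=N\Big(\tau_k+\frac{\sigma^2}{\tau_k}\Big),\quad a_k=\frac{\tau_k}{NM_k},\quad\tau_{k+1}=\max\Big\{\frac\varepsilon N,\Big(1-\frac{a_k}N\Big)\tau_k\Big\}, \tag{17}$$

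with $c_k=\sqrt{\tau_k/\kappa}$. No resets are used.

***Proposition 2.*** *There is an absolute constant $C_0$ with the following property. Assume D.0 and D.4. Put $N=b^{C_0}$, and run (2a) and (2b) with the gains (17) for*

$$n=2\lceil N^6(1+\sigma^2/\varepsilon^2)\rceil$$

*iterations. Then, with probability at least $1-2^{-b}$, both of the following hold.*

*(a) $P_Z\{\ell(\hat\theta_n+A_nZ)\le\varepsilon\}\ge3/4$. In particular, $\hat\theta_n$ is the midpoint of two points at which $\ell\le\varepsilon$, and $\ell(\hat\theta_n)\le\varepsilon$ if $L$ is convex.*

*(b) If $H$ is positive definite and its quadratic $q$ satisfies $|\ell-q|\le\varepsilon/N^2$ on $\{q\le\varepsilon\}$, then $\ell(\hat\theta_n)\le\varepsilon$ and*

$$(1-1/b)H\preceq\hat S_n^T\hat S_n\preceq(1+1/b)H .$$

*Proof.* Put $K=N^{1/22}$ and $\Lambda=2K^2$. Integrate (1) along almost every ray from $\theta^*$ and use continuity. This gives

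$$\ell(\theta^*+tv)\ge t^{1/b}\ell(\theta^*+v)\qquad\text{for all }v\text{ and all }t\ge1. \tag{18}$$

Hence $\{\ell\le8\tau_0\Lambda\}\subset B_r$ with $r=2^b(2^{b+3}\tau_0\Lambda)^b$. Put $R=801p^2r$.

*The hypotheses of the lemmas.* Consider the numbers

$$5R,\quad(2+5R)^{b+1},\quad\tau_0,\quad1/\tau_k,\quad1/a_k,\quad n .$$

The second of these bounds both $\ell$ and $\|\nabla L\|$ on $B_{5R}$. The logarithm of each is at most $C(b^4+b^2\log K)$. For a large enough absolute constant $C_0$, this is at most $K/(20b)$ for every $b\ge2$, and also $K\ge K_0p$.

It follows that $a_k\ge e^{-K/4}$ and that (3) holds with $\beta'\ge1/K$. It also follows that $f_k\le\min\{F_k,e^{K/4}\}$ on $B_{5R}$, with $F_k=KM_k/\tau_k$.

By (17), $M_k\ge\sigma$ and $M_{k+1}/M_k\le\tau_k/\tau_{k+1}$, so $\chi_k\le3a_k/N$. Substitution in (6) gives

$$\nu_k\le\frac{1+\Lambda^2+\Lambda(K\Lambda+2)+3\Lambda}{N}\le K^{-16}.$$

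Lemma 3 thus applies to the whole run, with failure probability $3n^2e^{-K/4}\le2^{-b}$. We work on the event where its conclusions hold.

*Part (a).* On $\mathcal E_0$ we have $\ell\le(3+2^b)^{b+1}\le\tau_0$. So $U_0\le1$ and $Y_0\le K$, and iteration 0 is admissible.

Suppose that iterations $0,\dots,k-1$ are admissible. Lemmas 2 and 3 give $\mathcal E_k\subset B_{5R}$ and

$$Y_k\le\max\{Y_0,\,6pK\}+1\le K^2.$$

Hence $U_k+1\le K^2+pK+1\le\Lambda$. Since $\tau_k\Lambda\le M_k/8$, implication (4) gives

$$P_Z\{\ell(\hat\theta_k+A_kZ)\le8\tau_k\Lambda\}\ge3/4. \tag{19}$$

Lemma 1(b) now gives $\mathcal E_k\subset B_R$, so iteration $k$ is admissible. By induction, (19) holds up to $k=n$.

We have $a_k\ge N^{-4}(1+\sigma^2/\varepsilon^2)^{-1}$, so the gains sum to at least $N^2$ over each half of the run. Since $\tau_0e^{-N}\le\varepsilon/N$, it follows that $\tau_k=\tau:=\varepsilon/N$ for $k\ge n/2$. As $8\tau\Lambda\le\varepsilon$, inequality (19) proves the first claim of (a). The midpoint claim follows from the symmetry of $Z$.

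*Part (b).* On the surface $q=9\tau\Lambda$ we have $\ell>8\tau\Lambda$. By (18),

$$\{\ell\le8\tau\Lambda\}\subset\{q\le9\tau\Lambda\}.$$

Let $n/2\le k\le n$. Using (19), apply Lemma 1(b) to $H^{1/2}(\hat\theta_k-\theta^*)$ and $H^{1/2}A_k$. This shows that $q\le Cp^4\Lambda\tau\le K^7\tau\le\varepsilon$ on $\mathcal E_k$. Consequently

$$\zeta_k\le\frac1N+\frac{(2K^7\tau)^2}{2M_k\tau}\le K^{-7}.$$

Apply Lemma 3(ii) with $j=n/2$ and $k=n$. Alternative (7a) would give $Y_n\le K^2+1-\delta^2N^2/2$, which contradicts $Y_n\ge-pK$. So (7b) holds for some $i\ge n/2$. Lemma 4 gives $\Phi_i\le K^{-6}$, and then

$$\Phi_n\le\Phi_i+2K^{-7}+2/K\le3/K .$$

Thus $q(\hat\theta_n)\le3\tau/K$, which implies $\ell(\hat\theta_n)\le\varepsilon$. Also, every eigenvalue of $T_n$ is within $C/\sqrt K\le1/(2b)$ of 1. This gives the matrix inequalities. Q.E.D.

As an example, take a quadratic loss whose Hessian has eigenvalues in $[1,\lambda]$. Condition D.4 holds with

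$$b=O\big(p+\log(2+\lambda+\sigma+\|\hat\theta_0-\theta^*\|+1/\varepsilon)\big),$$

and the hypothesis of part (b) holds exactly. Both the minimizer and the Hessian are therefore found at a cost polylogarithmic in the condition number. When $\sigma=0$, the cost is polylogarithmic in $1/\varepsilon$ for every loss covered by the proposition. When $\sigma>0$, the exponent in $\varepsilon^{-2}$ cannot be improved, even for strongly convex losses with Lipschitz gradient (Shamir 2013).

The values of $b$ and $\sigma$ need not be known. By (18), if D.4 holds for one $b$, then it holds for all larger $b$. Perform successive runs with $b=p+1,p+2,\dots$, taking $\varepsilon=2^{-b}$ and using $b$ in place of $\sigma$. By the Borel-Cantelli lemma, a.s. all but finitely many runs succeed. Run $b$ takes $b^{O(1)}4^b$ iterations. So after $k$ iterations in all, the last completed run a.s. has accuracy $k^{-1/2}(\log k)^{O(1)}$ in the sense of part (a).

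## 4 CONCLUDING REMARKS

For locally Lipschitz quasar-convex losses with bounded level sets, a two-measurement Newton-Raphson recursion converges without any assumption on its own trajectory. It recovers the square root of the Hessian whenever the loss has a positive definite second-order expansion at a unique minimizer. Under D.4, poor scaling costs only logarithmic factors.

Several questions remain. The exponent $C_0$ is large and has not been optimized, so the gains (17) are not a practical tuning rule, and we have not tested the algorithm numerically. The single run of Proposition 1 also has a slower guaranteed rate than the repeated runs of Section 3. It would be useful to obtain the faster rate a.s. from one run, and to find the best power of $p$ for this class of losses.
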